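# Maximum-norm stability of discounted control problems with a scalar piecewise constant control and its dependence on the time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear autonomous system without exponentially growing modes is steered by a scalar control that is constant on prescribed sub-intervals and subject to interval constraints. The objective is discounted at the rate $r$ and consists of a quadratic control cost and an output cost with positive definite Hessian. We ask how much the optimal output can change at any single date when its marginal cost is perturbed. Both changes are measured in the maximum norm with weight $\mathrm e^{-rt/2}$.

Let $\Lambda(T)$ be the worst Lipschitz constant over all partitions of $[0,T)$, all weights of the control cost, and all constraints. It is finite for $T<\infty$ if the output cost is quadratic or the controls are uniformly bounded. For quadratic costs, we determine its growth. Let $m$ be the relative degree of the transfer function, $r/2+\beta$ the largest real part of a zero, and $\mu$ the largest multiplicity of such a zero. Then $\Lambda(T)$ is bounded if $\beta<0$, has the exact order $T^{(m+\mu)/(2m+1)}$ if $\beta=0$, and has the exact exponential rate $\beta/(2m+1)$ if $\beta>0$. In contrast, $\Lambda(\infty)$ is finite if and only if no zero has real part $r/2$.

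**Keywords** Optimal control, piecewise constant control, Lipschitz stability, maximum norm, spline projection, global warming

**MSC (2020)** 49K40, 49M25, 41A15, 93C57, 91B76

## 1 Introduction

In discounted control problems from economics, a price or a tax can often be revised only at dates that are fixed in advance. Emmrich and Schmitt [10] study such problems for linear dynamics and an arbitrary time partition, and they analyse two iterative solvers. In their tests for Wirl's model of global warming [19], the discrete optimal states follow the continuous ones closely, and the infinite horizon is replaced by a long finite one.

This raises a question about the problem itself. The objective is an integral, so a large deviation on a short sub-interval costs almost nothing. Is the optimal path nevertheless stable *at every date*, however irregular the partition and however cheap the control? If so, does a long finite horizon behave like the infinite one?

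Let $0=t_0<\dots<t_{N+1}=T\le\infty$. For a scalar control $u$, the state $x$ and the output $y$ are given by
$$\dot x=Ax+au+b,\quad x(0)=x_0,\qquad y=Cx,$$
where $A\in\mathbb R^{d\times d}$, $C\in\mathbb R^{p\times d}$, and $a,b,x_0\in\mathbb R^d$. With the discount rate $r>0$, we write
$$\rho:=r/2,\qquad \hat v(t):=\mathrm e^{-\rho t}v(t),\qquad \|v\|_r:=\|\hat v\|_{L^\infty(0,T)} .$$
We consider

**Problem 1.1** *For given $\alpha>0$, non-empty closed intervals $\Omega_k\subseteq\mathbb R$, and $f$ with $\|f\|_r<\infty$, find a control with $u(t)=u_k\in\Omega_k$ on $[t_k,t_{k+1})$ $(k=0,\dots,N)$ that minimises*
$$\int_0^T\mathrm e^{-rt}\Big(\frac\alpha2u^2+g(y)-f^{\mathsf T}y\Big)\,dt .$$

For $f=0$, this is the problem of [10] with the state cost $g(Cx)$. The function $f$ perturbs the marginal cost. If $g(y)=|y|^2/2$, it is a target path.

Let $G(z):=C(zI-A)^{-1}a$. Our assumptions are:

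(A1) The eigenvalues of $A$ have non-positive real part, and $G\not\equiv0$.

(A2) The function $g\in C^2(\mathbb R^p)$ has a positive definite Hessian everywhere. If $g$ is not quadratic, only intervals $\Omega_k\subseteq[-M,M]$ with a fixed $M$ are admitted.

(A3) If $g$ is not quadratic, the eigenvalues of $A$ have negative real part.

We suppose (A1) and (A2) throughout, and also (A3) when $T=\infty$. Problem 1.1 is then strongly convex and has a unique optimal output $y_f$. Let $\Lambda(T)\le\infty$ be the smallest constant such that
$$\|y_f-y_{\tilde f}\|_r\le\Lambda(T)\,\|f-\tilde f\|_r$$
for all $f,\tilde f$, all partitions, all $\alpha>0$, and all admitted $\Omega_k$.

The relative degree $m$ is the smallest positive integer with $c:=CA^{m-1}a\ne0$. A zero of $G$ is a common zero of its components. We put
$$\beta:=\max\{\operatorname{Re}z-\rho:\ G(z)=0\}\qquad(\beta:=-\infty\text{ if there is no zero})$$
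and denote by $\mu$ the largest multiplicity of a zero attaining the maximum.

We prove that $\Lambda(T)<\infty$ for every finite $T$ (Theorem 3.1). Our main result (Theorems 4.1–4.3) is that, for quadratic $g$ and $T\to\infty$,
$$\Lambda(T)\ \begin{cases}\text{is bounded}&\text{if }\beta<0,\\ \text{has the exact order }T^{(m+\mu)/(2m+1)}&\text{if }\beta=0,\\ =\exp\big(\beta T/(2m+1)+O(\log T)\big)&\text{if }\beta>0,\end{cases}$$
whereas $\Lambda(\infty)<\infty$ exactly when $G$ has no zero on the line $\operatorname{Re}z=r/2$. A uniformly stable infinite-horizon problem can thus have truncations whose worst-case constants grow exponentially.

For fixed $\alpha$, Lipschitz stability is classical (cf. [9]). Horizon-independent sensitivity estimates can be found in [12], and the convergence of piecewise constant optimal controls in [6]. These results rest on coercivity in the control, which is lost as $\alpha\to0$. That zeros in the right half-plane limit the mean-square accuracy of cheap control goes back to Kwakernaak and Sivan [15].

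The closest pointwise results come from approximation theory. For a chain of $m$ integrators with $g(y)=y^2/2$, without constraints, and with $\alpha=r=0$, Problem 1.1 is an orthogonal projection onto splines of degree $m$. De Boor [4] conjectured that this projection is bounded in the maximum norm independently of the knots. Shadrin [17] proved this, and von Golitschek [11] shortened the proof. Keryan and Passenbrunner [14] extended it to continuous weights and Chebyshevian splines on a fixed interval. Lebair and Shen [16] used it for sign-constrained spline fits on sufficiently regular meshes. None of these works involves system zeros or a growing horizon, and we are not aware of earlier growth laws of the above kind.

Section 2 provides the spline estimate we need. Its proof follows Shadrin's scheme, including his auxiliary spline and its quadratic invariant. The upper bound for that spline is obtained here from a determinantal integral of the type studied by de Bruijn [7].

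## 2 Splines with idle intervals

Let $X=[t_-,t_+]$, and let $I_1,\dots,I_n$ $(n\ge0)$ be closed sub-intervals of positive length with disjoint interiors, numbered from left to right. We call them *free*. The closures of the components of the rest of $X$ are *idle*, and intervals of either kind are *pieces*. Put $I_k:=\{t_-\}$ for $k\le0$ and $I_k:=\{t_+\}$ for $k>n$.

Let $\mathcal S_0$ be the span of the indicator functions of the free intervals, and let $\mathcal S_{j+1}$ consist of all primitives of functions in $\mathcal S_j$. Then $\mathcal S_j$ has dimension $n+j$ and contains the polynomials of degree less than $j$.

In this section, $\lesssim$ hides constants that depend only on $m$. For polynomials $v$ of degree less than $2m$ on an interval $Z$, we use the inverse estimate
$$\|v^{(i)}\|_{L^\infty(Z)}\lesssim|Z|^{-1-i}\|v\|_{L^1(Z)}.\tag{2.1}$$

A basis is given by the usual integral recursion (cf. [1], [3]). Let $N^0_k:=1_{I_k}$ $(k=1,\dots,n)$. Given $N^j_k$ $(k=1-j,\dots,n)$, put
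$$F^j_k(t):=\int_{t_-}^tN^j_k\Big/\int_XN^j_k,\qquad F^j_{-j}:=1,\qquad F^j_{n+1}:=0,$$
$$N^{j+1}_k:=F^j_k-F^j_{k+1}\qquad(k=-j,\dots,n).\tag{2.2}$$
Let $\Delta^j_k$ be the convex hull of $I_k\cup I_{k+j}$. We omit the superscript if $j=m$.

**Lemma 2.1** *The $N^j_k$ are well-defined, form a basis of $\mathcal S_j$, and vanish outside $\Delta_k^j$. For $j\ge1$, their sum is one. They are totally positive, i.e. $\det(N^j_{k_i}(x_l))\ge0$ for increasing indices $k_i$ and increasing points $x_l$.*

**Proof** Without idle intervals, (2.2) generates the classical B-splines, which are totally positive (cf. [13, Ch. 10]). We use induction on the number of idle intervals.

Declare one idle interval free and mark the resulting system by a bar. We claim that $N^j_k$ is a non-negative combination of $\bar N^j_k$ and $\bar N^j_{k+1}$. This is clear for $j=0$. If it holds for $j$ and the $N^j_k$ form a basis, their integrals are positive, and
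$$F^j_k=\theta_k\bar F^j_k+(1-\theta_k)\bar F^j_{k+1}$$
with $\theta_k\in[0,1]$, $\theta_{-j}=1$, $\theta_{n+1}=0$. Hence
$$N^{j+1}_k=\theta_k\bar N^{j+1}_k+(1-\theta_{k+1})\bar N^{j+1}_{k+1}.$$
These functions span the same space as the $F^j_k$, namely $\mathcal S_{j+1}$. The claim follows. Non-negative bidiagonal matrices preserve total positivity by the Cauchy–Binet formula. The statements on the support and the sum follow from (2.2). #

**Lemma 2.2** *If $s=\sum s_kN_k$, then $|s_k|\lesssim|\Delta_k|^{-1}\|s\|_{L^1(\Delta_k)}$. If all pieces have length at most $\eta$, then for every $\zeta\in C^m(X)$ there is $Q\zeta\in\mathcal S_m$ with $\|\zeta-Q\zeta\|_\infty\lesssim\eta^m\|\zeta^{(m)}\|_\infty$.*

**Proof** We adapt the dual functionals of de Boor and Fix [5]. Let $\psi$ be the monic polynomial of degree $m-1$ that satisfies one condition for each $l$ with $k<l<k+m$. If $I_l$ is free, $\psi$ has mean zero on $I_l$. Otherwise, $\psi$ has a zero at the corresponding end of $X$, counted with multiplicity. These conditions enforce $m-1$ zeros in $\Delta_k$, so they determine $\psi$ uniquely. Put
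$$\lambda(s;t):=\frac1{(m-1)!}\sum_{i=0}^{m-1}(-1)^i\psi^{(m-1-i)}(t)\,s^{(i)}(t).$$
Its derivative with respect to $t$ is a multiple of $\psi s^{(m)}$. Therefore it takes the same value $\lambda(s)$ at all endpoints of pieces in $[\max I_k,\min I_{k+m}]$.

Let $l>k$ and evaluate at $t=\max I_k$. If $k\ge1$, then $N_l$ vanishes to the left of $t$, and $\lambda(N_l)=0$. If $k\le0$, then $t=t_-$. In this case, (2.2) gives $N_l^{(i)}(t_-)=0$ for $i\le k+m-1$, while $\psi^{(m-1-i)}(t_-)=0$ for the remaining $i$. Again $\lambda(N_l)=0$. The case $l<k$ is symmetric. Since $\lambda(1)=1$, we obtain $\lambda(s)=s_k$.

The longest piece $Z$ in $\Delta_k$ has length at least $|\Delta_k|/(2m+1)$ and an endpoint in $[\max I_k,\min I_{k+m}]$. Evaluating there, with (2.1) and $|\psi^{(m-1-i)}|\lesssim|\Delta_k|^i$, proves the first assertion.

By the Hahn–Banach theorem, $s\mapsto s_k$ extends to a functional $\lambda_k$ on $C(\Delta_k)$ of norm $\lesssim1$. The local operator $Q\zeta:=\sum\lambda_k(\zeta)N_k$ reproduces polynomials of degree less than $m$. Taylor's formula yields the second assertion. #

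**Lemma 2.3** *There is $\varphi\in\mathcal S_m$, orthogonal to $\mathcal S_{m-1}$ in $L^2(X)$, with $\|\varphi\|_\infty=|\varphi(t_-)|=1$.*

**Proof** Let $\psi_1,\dots,\psi_\nu$ be the basis of $\mathcal S_{m-1}$ from Lemma 2.1. If $\nu=0$, take $\varphi=1$. Otherwise, let
$$V(x):=\det(\psi_i(x_l)),\qquad\varepsilon(x):=\prod_{i<l}\operatorname{sgn}(x_l-x_i).$$
Total positivity gives $|V|=\varepsilon V$. Define
$$\Phi(t):=\int_{X^\nu}|V(x)|\prod_{l=1}^\nu\operatorname{sgn}(t-x_l)\,dx=\int_{X^\nu}V(x)\,\varepsilon(x,t)\,dx .$$
Then $|\Phi|\le|\Phi(t_-)|=\int|V|$, which is positive by linear independence.

The product of signs is a step function of $t$ with jumps at the $x_l$. Fubini's theorem and symmetry thus show that $\Phi$ is absolutely continuous with
$$\Phi'(t)=2\nu\int_{X^{\nu-1}}V(x',t)\,\varepsilon(x')\,dx'.$$
This is a linear combination of the $\psi_i(t)$, so $\Phi\in\mathcal S_m$.

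Finally, let $\psi_{\nu+1}\in\mathcal S_{m-1}$. Expansion along the last row gives
$$(\nu+1)\int_X\Phi\,\psi_{\nu+1}=\int_{X^{\nu+1}}\varepsilon(x)\det(\psi_i(x_l))_{i,l=1}^{\nu+1}\,dx=0,$$
because the rows are linearly dependent. Take $\varphi:=\Phi/\Phi(t_-)$. #

**Lemma 2.4** *The numbers $\int_X\varphi N_k$ alternate in sign, and $|\int_X\varphi N_k|\gtrsim|\Delta_k|$.*

**Proof** Let $w^{(m-1)}=\varphi$ with $w^{(i)}(t_-)=0$ for $i\le m-2$. Since $\varphi$ is orthogonal to polynomials of degree at most $m-2$, the same derivatives vanish at $t_+$. Hence
$$\int_X\varphi\psi=(-1)^{m-1}\int_Xw\,\psi^{(m-1)}\qquad(\psi\in W^{m-1,\infty}(X)).\tag{2.3}$$
In particular, $w$ has mean zero on every free interval. The continuous function
$$H:=\sum_{i=0}^{2m-2}(-1)^iw^{(i)}w^{(2m-2-i)}$$
satisfies $H'=2w\varphi^{(m)}$ and $|H(t_-)|=1$. The integral of $H'$ over each piece vanishes, so $|H|=1$ at all endpoints of pieces. By (2.1),
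$$\|w\|_{L^1(Z)}\gtrsim|Z|^m\quad\text{for every piece }Z.\tag{2.4}$$

Thus $w$ changes sign at an interior point $x_l$ of each $I_l$ $(l=1,\dots,n)$. By Rolle's theorem and the boundary conditions, $\varphi$ has at least $m-1$ more sign changes than $w$. Also by Rolle's theorem, a function in $\mathcal S_m$ has at most $n+m-1$ sign changes. So $w$ has no further sign change. Replacing $\varphi$ by $-\varphi$ if necessary, we have $(-1)^lw\ge0$ on $[x_l,x_{l+1}]$, where $x_0:=t_-$ and $x_{n+1}:=t_+$.

The function $N^1_l$ rises linearly on $I_l$, equals one between $I_l$ and $I_{l+1}$, and falls linearly on $I_{l+1}$. Since $w$ has mean zero on free intervals, the two linear parts may be replaced in $\int wN^1_l$ by $(t-x_l)/|I_l|$ and $(x_{l+1}-t)/|I_{l+1}|$. The integrand then has the sign $(-1)^l$ everywhere. By (2.1), at most half of $\|w\|_{L^1(I_l)}$ lies within a sufficiently small fixed multiple of $|I_l|$ from $x_l$. Consequently,
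$$(-1)^l\int_XwN^1_l\gtrsim\|w\|_{L^1(\Delta^1_l)}\gtrsim|\Delta^1_l|^m.\tag{2.5}$$

Repeated differentiation of (2.2) gives
$$N_k^{(m-1)}=\sum_{l=\max(k,0)}^{\min(k+m-1,n)}(-1)^{l-k}\gamma_lN^1_l .$$
Each $\gamma_l$ is a non-empty sum of products of $m-1$ factors $1/\int N^j_i$ with $\Delta^j_i\subseteq\Delta_k$. Hence $\gamma_l\ge|\Delta_k|^{1-m}$. The at most $m$ intervals $\Delta^1_l$ occurring here cover $\Delta_k$. The assertion follows from (2.3) and (2.5). #

**Theorem 2.1** *Every $s\in\mathcal S_m$ satisfies*
$$\|s\|_\infty\lesssim\max_k\frac1{|\Delta_k|}\Big|\int_XsN_k\Big|.$$

**Proof** Denote the maximum by $\kappa$. The Gram matrix $\Gamma$ of the $N_k$ is positive definite. By Lemma 2.1 and the integral form of the Cauchy–Binet formula, all its minors are non-negative. Thus $(-1)^{k+l}(\Gamma^{-1})_{kl}\ge0$. With $\varphi=\sum\varphi_kN_k$, Lemmas 2.2–2.4 yield
$$|s_k|\le\kappa\sum_l|(\Gamma^{-1})_{kl}|\,|\Delta_l|\lesssim\kappa\sum_l|(\Gamma^{-1})_{kl}|\,\Big|\int_X\varphi N_l\Big|=\kappa|\varphi_k|\lesssim\kappa .$$
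The $N_k$ are non-negative with sum one, so $\|s\|_\infty\le\max|s_k|$. #

## 3 Stability on a finite time horizon

From now on, hidden constants may depend on $A,a,b,C,x_0,r,g,M$. They never depend on the partition, on $\alpha$, or on the $\Omega_k$. Under (A3), they are also independent of $T$ unless stated otherwise. We denote the inner product of $L^2(0,T)$ by $(\cdot,\cdot)$, extend functions by zero outside $(0,T)$, and put
$$[v]:=\sup_{j\in\mathbb Z}\|v\|_{L^2(j,j+1)}.$$
The preparatory results of this section include the case $T=\infty$.

Let $Su$ be the output for $x_0=b=0$, and let $s=D^{-m}u$ be the $m$-fold primitive of $u$ with zero initial values. Integration by parts gives
$$\widehat{Su}=B\hat s:=c\,\hat s+K*\hat s,\qquad K(t):=\mathrm e^{-\rho t}CA^m\mathrm e^{tA}a,\tag{3.1}$$
where $*$ is convolution over $(0,t)$. By (A1), $K$ and each of its derivatives are $O(\mathrm e^{-\rho t/2})$.

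**Lemma 3.1** *There are a row vector $\ell$ and a row-valued exponential polynomial $L$ such that $v=\ell Bv+L*Bv$ for all locally integrable $v$. If $\beta<0$, then $L$ decays exponentially. If $\beta\ge0$, then $|L^{(i)}(t)|\lesssim(1+t)^{\mu-1}\mathrm e^{\beta t}$ for $i\le m$.*

**Proof** Write
$$G(z+\rho)=n(z)/q(z),\qquad q(z):=\det((z+\rho)I-A),\tag{3.2}$$
and let $n_0$ be the greatest common divisor of the components of the vector polynomial $n$. The symbol of $B$ is $(z+\rho)^mn(z)/q(z)$. After multiplication by $(z+1)^{\deg n_0}/n_0(z)$, it has neither poles nor zeros in $\operatorname{Re}z\ge0$, including infinity.

The proper real rational functions without poles in $\operatorname{Re}z\ge0$ form a principal ideal domain (cf. [18, Ch. 2]). The product therefore has a left inverse with entries in this ring. Multiplying that inverse by $(z+1)^{\deg n_0}/n_0(z)$ gives a proper left inverse of the symbol. Its poles in $\operatorname{Re}z\ge0$ are zeros of $G(\cdot+\rho)$ and have at most their multiplicities. Its inverse Laplace transform provides $\ell$ and $L$. #

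In particular, $S$ is injective. For $\mathcal F\subseteq\{0,\dots,N\}$, let $U_{\mathcal F}$ be the span of the functions $1_k:=1_{[t_k,t_{k+1})}$, $k\in\mathcal F$. We call a symmetric matrix function $W$ a *weight* if $I\lesssim W(t)\lesssim I$ and $W$ has a modulus of continuity that depends only on the same quantities as the hidden constants. Consider the projection problem
$$u\in U_{\mathcal F},\qquad(W\widehat{Su}-\hat f,\widehat{Sv})=0\quad\forall v\in U_{\mathcal F}.\tag{3.3}$$

The next result removes the control cost and the constraints. It uses the convex hull property of weighted least-squares solutions (cf. [2]).

**Proposition 3.1** *There is a weight $W$ such that $y_f-y_{\tilde f}$ is a convex combination of outputs $Su$, where each $u$ solves (3.3) for some $\mathcal F$, with $f-\tilde f$ in place of $f$.*

**Proof** Put $W:=\int_0^1D^2g(y_{\tilde f}+\theta(y_f-y_{\tilde f}))\,d\theta$. For quadratic $g$, it is constant. Otherwise, all admissible outputs are uniformly bounded and uniformly Lipschitz continuous, independently of $T$ under (A3). So $W$ is a weight.

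Let $e$ be the difference of the two optimal controls, and put
$$R_k(v):=(W\widehat{Sv}-\widehat{f-\tilde f},\widehat{S1_k}).$$
Adding the two variational inequalities for the $k$-th control gives $e_kR_k(e)\le0$. With $\mathcal F:=\{k:e_k\ne0\}$, there are thus $\gamma_k\ge0$ such that
$$e\in U_{\mathcal F},\qquad\gamma_ke_k+R_k(e)=0\quad(k\in\mathcal F).$$
Every system of this form has a positive definite matrix. We use induction on the number of positive $\gamma_k$. If there is none, the system is (3.3).

Let $\gamma_k>0$. Let $e^0$ solve the system with $\gamma_k$ replaced by zero, and let $e^1$ solve it with $k$ removed from $\mathcal F$. Positive definiteness, applied to $e^0-e^1$, gives $e^0_kR_k(e^1)\le0$. The combination $\theta e^0+(1-\theta)e^1$ satisfies all equations except possibly the $k$-th, which reads
$$\theta\gamma_ke^0_k+(1-\theta)R_k(e^1)=0.$$
This holds for some $\theta\in[0,1]$. So $e$ is a convex combination of $e^0$ and $e^1$. #

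The exponent $1/(2m+1)$ in the main result comes from balancing the last two terms of the following estimate.

**Proposition 3.2** *Let $u$ solve (3.3) with a weight $W$, and let $y=Su$, $s=D^{-m}u$. There is $\eta_0\in(0,1]$ with $\eta_0\gtrsim1$ such that, for $0<\eta\le\eta_0$,*
$$\|y\|_r\lesssim R:=\|f\|_r+\eta^{-1/2}[\hat y]+\eta^m[\hat s].$$

**Proof** Fix $t^*\in[0,T)$. Let $Y:=[t^*-2,\min(t^*+2,T)]$ and $y^*:=\mathrm e^{-\rho t^*}y$. We have to show $|y^*(t^*)|\lesssim R$.

We first separate the influence of the past. Let $\star$ denote convolution with the integration starting at $t^*-2$. On $Y$, (3.1) reads
$$\hat y-\zeta_0=c\hat s+K\star\hat s,\qquad\zeta_0(t):=\int_{-\infty}^{t^*-2}K(t-t')\hat s(t')\,dt',$$
and $\|\zeta_0\|_{C^m(Y)}\lesssim[\hat s]$. Lemma 3.1 gives $K\star\hat s=K_1\star(\hat y-\zeta_0)$ with the smooth kernel $K_1:=K\ell+K*L$. After multiplication by $\mathrm e^{\rho(t-t^*)}$, we obtain on $Y$
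$$y^*=c\,\mathrm e^{-\rho t^*}s+\zeta+e,\qquad\|\zeta^{(m)}\|_\infty\lesssim[\hat s],\qquad\|e\|_\infty\lesssim[\hat y].\tag{3.4}$$
Write $\zeta=c\zeta_1+\zeta_2$ with $c^{\mathsf T}\zeta_2=0$. By (3.4), $\|\zeta_2\|_{L^2(Y)}\lesssim[\hat y]$. Taylor's formula and (2.1) on intervals of length $\eta$ then give $\|\zeta_2\|_\infty\lesssim R$.

Next, we choose $X=[t_-,t_+]$. By the weak type inequality for the Hardy–Littlewood maximal function, there is $t_-\in[t^*-2,t^*-1]$ such that the mean of $|y^*|$ over every sub-interval of $Y$ containing $t_-$ is $\lesssim[\hat y]$. If $T>t^*+2$, choose $t_+\in[t^*+1,t^*+2]$ in the same way. Otherwise, let $t_+:=T$.

As free intervals, take the non-degenerate sets $[t_k,t_{k+1}]\cap X$, $k\in\mathcal F$. Then cut every piece longer than $\eta$, whether free or idle, into free intervals with lengths in $[\eta/2,\eta]$. The resulting space $\mathcal S_m$ contains $s|_X$. By Lemma 2.2, the spline $\sigma:=\mathrm e^{-\rho t^*}s+Q\zeta_1$ satisfies
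$$\|y^*-c\sigma\|_{L^\infty(X)}\lesssim R.\tag{3.5}$$

We estimate its moments. If $|\Delta_k|\ge\eta/2$, the mean of $|\sigma|$ over $\Delta_k$ is $\lesssim R$ by (3.5) and the Cauchy–Schwarz inequality. The same bound follows from the choice of $t_\pm$ if $t_-\in\Delta_k$, or if $t_+\in\Delta_k$ and $t_+\ne T$.

In all other cases, $\Delta_k\subseteq[0,T]$, and each free interval in $\Delta_k$ is a complete interval of the partition with index in $\mathcal F$. So $N_k$, extended by zero, belongs to $D^{-m}U_{\mathcal F}$. With $h:=W\hat y-\hat f$, (3.3) gives
$$\int\Big(c^{\mathsf T}h(t)+\int_t^TK(t'-t)^{\mathsf T}h(t')\,dt'\Big)\hat N_k(t)\,dt=0.$$
The inner integral is $\lesssim[\hat y]+\|f\|_r$. Together with (3.5), this yields
$$\Big|\int w\,\sigma N_k\Big|\lesssim R\,|\Delta_k|,\qquad w(t):=\mathrm e^{-r(t-t^*)}c^{\mathsf T}W(t)c\gtrsim1 .$$
As in [14], we freeze $w$ at a point of $\Delta_k$. Since $|\Delta_k|<\eta$, we find
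$$\frac1{|\Delta_k|}\Big|\int\sigma N_k\Big|\lesssim R+\epsilon(\eta)\|\sigma\|_{L^\infty(X)},$$
where $\epsilon$ is a modulus of continuity independent of $t^*$. For small $\eta_0$, Theorem 2.1 allows us to absorb the last term. Hence $\|\sigma\|_{L^\infty(X)}\lesssim R$, and (3.5) completes the proof. #

**Theorem 3.1** *Under (A1) and (A2), $\Lambda(T)$ is finite for every $T<\infty$. More precisely,*
$$\Lambda(T)\lesssim1+T^{1/2}\big(1+\|L\|_{L^2(0,T)}\big)^{1/(2m+1)},\tag{3.6}$$
*where the hidden constant is independent of $T$ under (A3).*

**Proof** By Proposition 3.1, it suffices to consider (3.3). Testing with $v=u$ gives $\|\hat y\|_2\lesssim T^{1/2}\|f\|_r$. With $E_0:=1+\|L\|_{L^2(0,T)}$, Lemma 3.1 gives $[\hat s]\lesssim E_0\|\hat y\|_2$. Apply Proposition 3.2 with $\eta=\eta_0E_0^{-2/(2m+1)}$. #

Stability implies an error estimate. Let $T<\infty$, $f=0$, and $\Omega_k=\Omega$ for all $k$. Let $u^c$ be the minimiser among all square integrable controls with values in $\Omega$, and let $y^c$ be its output. Then $u^c=\operatorname{Proj}_\Omega(-\lambda/\alpha)$, where
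$$\lambda(t):=\int_t^T\mathrm e^{-r(t'-t)}\nabla g(y^c(t'))^{\mathsf T}C\mathrm e^{(t'-t)A}a\,dt'.$$
Let $\lambda_k$ be the mean of $\lambda$ over $[t_k,t_{k+1}]$ with respect to $\mathrm e^{-rt}dt$. Let $y^v$ be the output of the control $v_k:=\operatorname{Proj}_\Omega(-\lambda_k/\alpha)$.

**Corollary 3.1** *With constants that may depend on $T$, the discrete optimal output $y_0$ satisfies $\|y^c-y_0\|_\infty\lesssim\|y^c-y^v\|_\infty$. If $m\ge2$ and the constraint is inactive for $u^c$, then*
$$\|y^c-y_0\|_\infty\lesssim\sum_{k=0}^N(t_{k+1}-t_k)^2\operatorname*{osc}_{[t_k,t_{k+1}]}u^c .$$

**Proof** The control $v$ satisfies the optimality conditions of Problem 1.1 for $f=\nabla g(y^v)-\nabla g(y^c)$. So the first estimate follows from Theorem 3.1. If the constraint is inactive, $u^c-v$ has discounted mean zero on each sub-interval. For $m\ge2$, the kernel $C\mathrm e^{tA}a\,1_{t>0}$ of $S$ is locally Lipschitz continuous. This gives the second estimate. #

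**Remark 3.1** Theorem 3.1 fails for vector-valued controls with convex constraints. Let $\dot y=u\in\mathbb R^2$, $y(0)=0$, and $g(y)=|y|^2/2$. Prescribe $u=f=0$ on $[0,t_1)$. For $k=1,\dots,N$, let $t_{k+1}-t_k=\varepsilon^k$, $\Omega_k=\mathbb Re_k$, and $f=e_k$ on $[t_k,t_{k+1})$, where $e_k$ is a unit vector orthogonal to $e_1+\dots+e_{k-1}$. As $\alpha\to0$ and then $\varepsilon\to0$, the scaled normal equations become triangular, and the $k$-th increment of $y$ tends to $\frac32e_k$. Thus $|y(T)|\to\frac32\sqrt N$, although $|f|\le1$.

## 4 Long and infinite time horizons

To remove the factor $T^{1/2}$ from (3.6), we use exponential weights in the manner of Combes and Thomas [8]. The difficulty is that $D^{-m}U_{\mathcal F}$ is not invariant under multiplication by a weight.

**Proposition 4.1** *Suppose that $\|v\|_2\lesssim\|Bv\|_2$ for all $v\in L^2(0,T)$. In the situation of Proposition 3.2, we then have $[\hat s]+[\hat y]\lesssim\|f\|_r$.*

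**Proof** For each integer $j\ge0$ with $j+1<T$, we construct $s^j\in D^{-m}U_{\mathcal F}$ such that
$$s^j=s\ \text{ on }[0,j],\qquad\|s^j\|_{L^2(l,l+1)}\lesssim(1+l-j)^m\|s\|_{L^2(j,j+1)}\quad(l\ge j).\tag{4.1}$$
Consider on $X=[j,j+1]$ the $n$ free intervals induced by $\mathcal F$.

If $n\le m+1$, some piece $Z$ has length at least $1/(2m+3)$. Keep $u$ on all partition intervals that begin before $\max Z$, and set it to zero on the others. The corresponding $s^j$ equals $s$ up to $\max Z$. Beyond that point, its $m$-th derivative is bounded by the value of $|u|$ on $Z$. Taylor's formula and (2.1) give (4.1).

If $n\ge m+2$, expand $s|_X=\sum s_kN_k$. Let $s^j$ equal $s$ before $X$, $\sum_{k\le1}s_kN_k$ on $X$, and zero after $X$. The omitted terms vanish up to $\max I_1$, and the retained ones vanish from $\min I_n$ on. Hence $s^j\in D^{-m}U_{\mathcal F}$, and Lemma 2.2 gives (4.1).

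Now fix an integer $i\ge0$ and $0<\theta\le\min(1,\rho/4)$. Let $\chi(t):=\chi_l:=\mathrm e^{-\theta|l-i|}$ on $[l,l+1)$, and put
$$\sigma:=\chi_0^2s+\sum_j(\chi_{j+1}^2-\chi_j^2)(s-s^j)\in D^{-m}U_{\mathcal F}.$$
The sum is finite, since $s^j=s$ for $j>t_N$. We have
$$\sigma-\chi^2s=\sum_j(\chi_{j+1}^2-\chi_j^2)\big(s\,1_{[0,j+1)}-s^j\big).$$
By (4.1), the function $e:=\chi^{-1}\hat\sigma-\chi\hat s$ therefore satisfies
$$\|e\|_{L^2(l,l+1)}\lesssim\theta\sum_{j\le l}(1+l-j)^m\mathrm e^{-(\rho-\theta)(l-j)}\|\chi\hat s\|_{L^2(j,j+1)}.$$
Young's inequality gives $\|e\|_2\lesssim\theta\|\chi\hat s\|_2$.

Because $K$ decays exponentially, the operators $B_\pm:=\chi^{\pm1}B\chi^{\mp1}$ differ from $B$ by $O(\theta)$ in the $L^2$ operator norm. Testing (3.3) with $\sigma^{(m)}$ yields
$$\big(WB_+(\chi\hat s),B_-(\chi\hat s+e)\big)=\big(\chi\hat f,B_-(\chi\hat s+e)\big).$$
For a sufficiently small fixed $\theta$, the left-hand side is $\gtrsim\|\chi\hat s\|_2^2$. Hence
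$$\|\hat s\|_{L^2(i,i+1)}\le\|\chi\hat s\|_2\lesssim\|\chi\hat f\|_2\lesssim\|f\|_r.$$
Finally, $[\hat y]\lesssim[\hat s]$ by (3.1). #

**Theorem 4.1** *Let (A1)–(A3) hold. If $\beta<0$, then $\sup_{T\le\infty}\Lambda(T)<\infty$. If $G$ has no zero with $\operatorname{Re}z=r/2$, then $\Lambda(\infty)<\infty$.*

**Proof** In the first case, $L$ is integrable, so the hypothesis of Proposition 4.1 holds uniformly in $T$. In the second case, $z^mG(z)$ is bounded away from zero on $\operatorname{Re}z=\rho$, since it tends to $c$ at infinity. The hypothesis then holds for $T=\infty$ by Plancherel's theorem. Combine Propositions 3.1, 3.2 with $\eta=\eta_0$, and 4.1. #

**Theorem 4.2** *Let (A1) and (A2) hold with quadratic $g$, and let $T$ be finite and sufficiently large. If $\beta=0$, then*
$$T^{(m+\mu)/(2m+1)}\lesssim\Lambda(T)\lesssim T^{(m+\mu)/(2m+1)}.$$
*If $\beta>0$, then*
$$\big(T^{\mu-1}\mathrm e^{\beta T}\big)^{1/(2m+1)}\lesssim\Lambda(T)\lesssim T^{1/2}\big(T^{\mu-1}\mathrm e^{\beta T}\big)^{1/(2m+1)}.$$

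**Proof** Let $T_*:=T/2$ if $\beta=0$ and $T_*:=1$ if $\beta>0$. Put
$$E:=T_*^{1/2}\,T^{\mu-1}\mathrm e^{\beta T},\qquad\delta:=E^{-2/(2m+1)}.$$
Then $\delta\to0$ as $T\to\infty$, and both assertions amount to
$$T_*^{1/2}E^{1/(2m+1)}\lesssim\Lambda(T)\lesssim T^{1/2}E^{1/(2m+1)}.$$
The upper bound follows from (3.6), since $\|L\|_{L^2(0,T)}\lesssim E$.

For the lower bound, we may assume $g(y)=|y|^2/2$ after an invertible linear change of the output and an affine change of $f$. This alters $\Lambda$ only by a bounded factor. Let $Z:=[T-\delta,T]$, and let $P$ be the orthogonal projector in $L^2(0,T)$ onto
$$\mathcal V:=\text{closure of }\{\widehat{Su}:\ \hat u\in L^2(0,T),\ u=0\text{ on }Z\}.$$
Take $\Omega_k=\{0\}$ on $Z$ and $\Omega_k=\mathbb R$ elsewhere. As $\alpha\to0$, the map $\hat f\mapsto\hat y_f-\hat y_0$ tends to the orthogonal projector onto a finite-dimensional subspace of $\mathcal V$. Under nested refinement, these projectors converge strongly to $P$. Thus
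$$\|Ph\|_\infty\le\Lambda(T)\|h\|_\infty\qquad(h\in L^2\cap L^\infty).\tag{4.2}$$

*A small element of $\mathcal V$.* With the notation (3.2), let $z_0$ be a zero of $n$ of multiplicity $\mu$ with $\operatorname{Re}z_0=\beta$. Note that $q(z_0)\ne0$. Let $\vartheta$ be smooth, equal to zero near $0$, and equal to one on $[1,\infty)$. With $D=d/dt$, define
$$\sigma(t):=\frac{\mathrm e^{z_0(t-T)}}{q(z_0)}\Big(\frac tT\Big)^{\mu-1}\vartheta\Big(\frac t{T_*}\Big),\qquad\hat u^0:=\operatorname{Re}q(D)\sigma .$$
Then $v^0:=\widehat{Su^0}=\operatorname{Re}n(D)\sigma$. As $(z-z_0)^\mu$ divides $n$, the function $v^0$ vanishes on $[T_*,T]\supset Z$, and
$$|v^0|\lesssim\mathrm e^{-\beta T}T^{1-\mu}/T_* .$$
So $\|v^0\|_2\lesssim1/E$. Moreover, $\hat u^0\to1$ uniformly on $Z$ as $T\to\infty$.

Switching $u^0$ off on $Z$ changes $v^0$ only on $Z$, and there by $O(\delta^m)$. We obtain $v\in\mathcal V$ with
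$$v=v^0\ \text{ outside }Z,\qquad\|v\|_2\lesssim1/E+\delta^{m+1/2}=2/E.$$

*An element of $\mathcal V^\perp$.* Let $\chi\ge0$ be smooth and supported in the interior of $Z$, with $\int\chi=1$ and $|\chi^{(m)}|\lesssim\delta^{-m-1}$. Put
$$\omega_0(t):=\mathrm e^{\rho(t-T)}\chi^{(m)}(t),\qquad\omega(t):=\ell^{\mathsf T}\omega_0(t)+\int_t^TL(t'-t)^{\mathsf T}\omega_0(t')\,dt'.$$
For every control $u$ and $s=D^{-m}u$, Lemma 3.1 gives
$$(\omega,\widehat{Su})=(\omega_0,\hat s)=(-1)^m\int_Z\chi(t)\,\mathrm e^{\rho(t-T)}\hat u(t)\,dt .$$
Hence $\omega\perp\mathcal V$, and $|(\omega,v^0)|\ge1/2$ for large $T$.

Let $h:=\omega\,1_{[0,T-\delta]}$. Integrating by parts $m$ times in the definition of $\omega$ bounds $h$, and a direct estimate on $Z$ bounds $\omega-h$:
$$\|h\|_\infty\lesssim T^{\mu-1}\mathrm e^{\beta T}=ET_*^{-1/2},\qquad\|\omega-h\|_1\lesssim\delta^{-m}.$$
Since $(Ph,v)=(h,v)=(\omega,v^0)$, we have $\|Ph\|_2\gtrsim E$. Therefore
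$$E^2\lesssim\|Ph\|_2^2=(Ph,h-\omega)\lesssim\delta^{-m}\|Ph\|_\infty .$$
It follows that
$$\frac{\|Ph\|_\infty}{\|h\|_\infty}\gtrsim T_*^{1/2}E\,\delta^m=T_*^{1/2}E^{1/(2m+1)},\tag{4.3}$$
and (4.2) completes the proof. #

**Theorem 4.3** *Let (A1) and (A2) hold with quadratic $g$. Then $\Lambda(\infty)<\infty$ if and only if $G$ has no zero with $\operatorname{Re}z=r/2$.*

**Proof** Sufficiency is part of Theorem 4.1. Suppose that $n$ in (3.2) has a purely imaginary zero and that $\Lambda(\infty)<\infty$. Again let $g(y)=|y|^2/2$.

By the Fejér–Riesz theorem, there is a real scalar polynomial $n^o$ without zeros in $\operatorname{Re}z>0$ such that $|n^o|=|n|$ on the imaginary axis. The quotient $\Theta:=n/n^o$ is proper, has norm one on that axis, and has no pole in $\operatorname{Re}z\ge0$. It acts as an isometry from $L^2(0,\infty)$ into $L^2(0,\infty;\mathbb R^p)$. This operator is a constant plus a convolution with an integrable kernel, so $\Theta$ and $\Theta^*$ are bounded on $L^\infty$.

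The scalar system with $G^o(z+\rho)=n^o(z)/q(z)$ has a realisation satisfying (A1), and its value of $\beta$ is zero. For large finite $T$, take its interval $Z$ from the preceding proof. Let $P_\infty$ and $P^o_\infty$ be the infinite-horizon projectors for the two systems and controls vanishing on $Z$. The argument for (4.2) applies to $P_\infty$, and $P^o_\infty=\Theta^*P_\infty\Theta$. Hence the $L^\infty$ norm of $P^o_\infty$ is bounded independently of $T$.

The function $n^o/q$ is outer. By the Beurling–Lax theorem, the weighted outputs of controls supported in $[T,\infty)$ are thus dense in $L^2(T,\infty)$. So $P^o_\infty$ is the direct sum of the projector for the horizon $T$ and the identity on $L^2(T,\infty)$. This contradicts (4.3) as $T\to\infty$. #

## 5 Application to a global warming model

In the notation of [10, Section 5], the greenhouse gas concentration $x$ and the temperature $y$ satisfy
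$$\dot x=-\zeta x+au+b_1,\qquad\dot y=\eta(\xi x-y+b_2),$$
where $u$ is the energy price, $a\ne0$, $\xi,\eta>0$, and $\zeta\ge0$. The transfer function
$$G(z)=\frac{a\xi\eta}{(z+\zeta)(z+\eta)}$$
has relative degree two and no zero.

For quadratic damages, Theorem 4.1 shows that the optimal temperature is Lipschitz stable in $\|\cdot\|_r$. One constant serves for all partitions, all $\alpha$, all price bounds, and all finite or infinite horizons, even if $\zeta=0$. For the exponential damages $\mathrm e^{\gamma y}$ with prices in $[0,M]$, the same holds if $\zeta>0$, with a constant depending on $M$. If $\zeta=0$, Theorem 3.1 covers each finite horizon. For both damage functions, Corollary 3.1 bounds the pointwise distance between the discrete and the continuous temperature paths on a finite horizon.

To illustrate the role of zeros, suppose that current emissions also have an immediate cooling effect, as aerosols do. With $\varepsilon>0$, replace the second equation by
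$$\dot y=\eta\big(\xi x-y+b_2-\varepsilon(au+b_1)\big).$$
Then
$$G(z)=\frac{a\eta\,(\xi-\varepsilon(z+\zeta))}{(z+\zeta)(z+\eta)},$$
so $m=1$, and the numerator vanishes at $z_0=\xi/\varepsilon-\zeta$. For quadratic damages, Theorems 4.1–4.3 give:

| Discount rate | $\Lambda(T)$ as $T\to\infty$ | $\Lambda(\infty)$ |
|---|---|---|
| $r>2z_0$ | bounded | finite |
| $r=2z_0$ | exact order $T^{2/3}$ | infinite |
| $r<2z_0$ | $\exp\big((z_0-r/2)T/3+O(\log T)\big)$ | finite |

## 6 Conclusions

For a scalar piecewise constant control and under (A1) and (A2), the optimal output on a finite horizon is pointwise Lipschitz stable, uniformly in the partition, the control cost, and the admitted constraints. For quadratic costs, the behaviour on long horizons is decided by the position of the zeros of the transfer function relative to the line $\operatorname{Re}z=r/2$. Zeros to the right of this line are harmless on the infinite horizon but make the constants of the truncated problems grow exponentially.

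These are worst-case statements. The lower bounds use small $\alpha$, fine partitions, and a constraint that fixes the control on one short sub-interval. For $\beta>0$, the exponential rate is exact, but a factor $T^{1/2}$ remains between the two bounds. We have not treated the unweighted maximum norm on long horizons.
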